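# A Short Proof of Optimal Shrinkage for Random Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian smoothing (GS) builds a gradient estimate from function values taken along random normal directions. Gao & Sener (2022) proved that three other direction distributions have smaller mean squared error (MSE), and that two of them minimize the leading term of the MSE within the Gaussian and Bernoulli families. We derive all of these results from one orthogonal expansion and one completed square. The argument needs no matrix moment formula, kurtosis inequality or case analysis. It also removes their size restriction and shows that the Bernoulli optimum is the unique optimum among all centered distributions with IID entries. We correct the noise term of their MSE formula for shared mini-batches, and give a short proof of their convergence theorem with a better constant.

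## 1. Introduction

Many learning problems come with an objective that can be sampled but not differentiated. A controller tuned in a simulator is an example: each run returns a noisy score and nothing else. Gaussian smoothing (Matyas, 1965; Nesterov & Spokoiny, 2017) handles such problems by averaging finite differences along $L$ random directions in $\mathbb R^d$.

Gao & Sener (2022) asked how the entries of these directions should be distributed. Their main result, Theorems 4.3 and 4.4 of their paper, identifies the Gaussian and the centered Bernoulli distribution that minimize the leading term of the MSE. The first, *GS-shrinkage*, has variance $L/(L+d+1)$. The second, *BeS-shrinkage*, is a fair sign scaled to variance $L/(L+d-1)$. Each has smaller total MSE than its unit-variance version. Their proof goes through a trace formula for fourth moments, separate bias and variance calculations, and a constrained two-variable minimization that has three cases and requires $L+d>5$.

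We observe that each coordinate of the estimation error is already a sum of orthogonal terms. The MSE can therefore be read off at once, for any scale, any number of directions and any batch size. The shape of the distribution enters only through the variance of a squared entry. After completing a square, the leading term is a constant plus two nonnegative quantities, and both vanish exactly for BeS-shrinkage.

We also reprove the convergence theorem that motivates the MSE criterion, so that every theorem of Gao and Sener is covered. Our statements are numbered to match theirs, and none of their results is used.

## 2. Related work

The ingredients of our proof have precedents in several fields. We credit them here and compare the arguments in Section 5.

**Sign perturbations.** Random signs are the standard choice in simultaneous perturbation methods (Spall, 1992), where Sadegh & Spall (1998) proved their asymptotic optimality. Hutchinson (1989) showed that they minimize the variance of a trace estimator, because they make the diagonal of $\epsilon\epsilon^\top$ deterministic. The argument closest to ours is that of Belouze (2022), for one direction, unit variance and exact derivatives. He expresses the error through the variance of a squared entry and discards products containing a lone centered factor. We use both ideas. Coyle et al. (2026, Lemma 1 and Proposition 2) treat several directions, again with unit variance and exact derivatives.

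**Shrinkage.** For one direction, exact derivatives and entries with vanishing third moment, Shukla & Shin (2023, Remark 3.9) find the best variance for each kurtosis and conclude that the least kurtosis is optimal. Treating scale and shape separately is thus not new. Ma & Huang (2025) study a single direction whose entries may be dependent. The square that we complete is familiar from gradient compression, where an unbiased estimate with relative variance $\omega$ is best scaled by $1/(1+\omega)$; see Condat et al. (2022, Section 2.5).

**Biased SGD.** Our convergence proof follows the usual scheme of descent and telescoping for stochastic gradient descent (SGD), as in Ghadimi & Lan (2013). Ajalloeian & Stich (2020, Lemmas 2 and 3) already allow any relative bias $B<1$. Their bound implies that of Gao and Sener, with $1-B^2$ in place of $1-2B$. Theorem 3.1 has a denominator at least as large as either, although Ajalloeian and Stich need only the variance in the numerator.

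## 3. Preliminaries

This section defines the estimator and records why its MSE matters for optimization.

### 3.1 Notation

The objective is $F(\theta)=\mathbb E_\xi f(\theta,\xi)$ for $\theta\in\mathbb R^d$, and only values of $f$ are observed. Gradients are taken in $\theta$, and norms are Euclidean. For a fixed $\theta$ and batch size $N$, write

$$G=\|\nabla F(\theta)\|^2,\qquad V=\frac1N\operatorname{tr}\operatorname{Var}_\xi[\nabla f(\theta,\xi)].$$

### 3.2 Gaussian smoothing

Given directions $\epsilon_1,\dots,\epsilon_L$ and a spacing $c>0$, the forward-difference (FD) estimator is

$$\hat g_c=\frac1{cLN}\sum_{l=1}^L\sum_{i=1}^N\big(f(\theta+c\epsilon_l,\xi_{li})-f(\theta,\xi_{li})\big)\,\epsilon_l. \tag{1}$$

GS is the choice $\epsilon_l\sim\mathcal N(0,\mathbf I)$. We treat two ways of drawing the data, distinguished by a constant $\tau$.

- **Shared batch** ($\tau=1$): $\xi_{li}=\xi_i$, with $\xi_1,\dots,\xi_N$ IID. This is the estimator defined by Gao and Sener.
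- **Separate batches** ($\tau=1/L$): all the $\xi_{li}$ are IID.

### 3.3 Convergence of biased SGD

Consider the iteration $\theta^{t+1}=\theta^t-\eta g^t$, and let $\mathbb E_t$ denote expectation given the history up to $\theta^t$. The following is proved in Appendix A.

**Theorem 3.1.** *Let $F$ have a $\mu$-Lipschitz gradient and satisfy $|F|\le\Delta$. Suppose that, for some $0\le B<1$ and every $t$,*

$$\|\mathbb E_t g^t-\nabla F(\theta^t)\|\le B\|\nabla F(\theta^t)\|,\qquad \mathbb E_t\|g^t-\nabla F(\theta^t)\|^2\le M.$$

*Then, with $\eta=1/(\mu\sqrt T)$ and $\kappa=\min\{1,2(1-B)\}$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\theta^t)\|^2\le\frac{M+4\Delta\mu}{\kappa\sqrt T}.$$

Gao and Sener assume $B<1/2$ and have $1-2B$ in place of $\kappa$. In that range $\kappa=1$, so their bound follows.

## 4. Generalized smoothing

We now let the distribution of the directions vary. The results of this section are proved in Appendix B under the following hypotheses.

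**Assumption 4.1.**

(i) The entries $\epsilon_{lj}$ are IID and independent of the data, with mean zero and finite fourth moment.

(ii) The function $f(\cdot,\xi)$ is differentiable at $\theta$, and its gradient there has mean $\nabla F(\theta)$ and finite variance. For a direction $\epsilon$ and an independent sample $\xi$, the remainder

$$r_c=\frac{f(\theta+c\epsilon,\xi)-f(\theta,\xi)}{c}-\epsilon^\top\nabla f(\theta,\xi)$$

satisfies $\mathbb E\|r_c\epsilon\|^2\to0$ as $c\to0$.

Part (ii) spells out the regularity condition of Gao and Sener. Differentiability gives $r_c\to0$ pointwise, and they assume that dominated convergence applies to the remainder terms. For example, the limit holds if the entries have a finite sixth moment and $\nabla f(\cdot,\xi)$ is $K(\xi)$-Lipschitz with $\mathbb EK^2<\infty$, since then $|r_c|\le cK\|\epsilon\|^2/2$.

As in their paper, MSE means the limit of $\mathbb E\|\hat g_c-\nabla F(\theta)\|^2$ as $c\to0$. In strict comparisons we assume $G+V>0$, since otherwise every distribution has MSE zero.

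### 4.1 MSE of the FD estimator

We describe a distribution by the mean and variance of a *squared* entry:

$$s=\mathbb E[\epsilon_{lj}^2],\qquad v=\operatorname{Var}[\epsilon_{lj}^2],\qquad w=\frac{(d-1)s^2+v}{L}.$$

**Lemma 4.2.** *Under Assumption 4.1, the bias of $\hat g_c$ tends to $(s-1)\nabla F(\theta)$, and*

$$\mathrm{MSE}=\alpha G+\beta V,\qquad \alpha=(1-s)^2+w,\qquad \beta=\tau s^2+w. \tag{2}$$

The term $\beta V$ is of order $1/N$. Gao and Sener minimize the coefficient $\alpha$ of the other term. They write it as $(\sigma^2-1)^2+\sigma^4(d+k-2)/L$, with variance $\sigma^2=s$ and kurtosis $k=1+v/s^2$.

### 4.2 Bernoulli smoothing

Bernoulli smoothing (BeS) uses fair $\pm1$ entries, so that $(s,v)=(1,0)$. GS has $(s,v)=(1,2)$. By (2), the MSE of BeS is lower than that of GS by exactly $2(G+V)/L$.

### 4.3 Shrinkage gradient estimators

Allowing $s\ne1$ gives a further improvement.

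**Gaussian.** For $\mathcal N(0,s)$ entries we have $v=2s^2$, so minimizing $\alpha$ is the problem

$$\min_{s>0}\ (1-s)^2+\frac{d+1}{L}s^2. \tag{3}$$

**Theorem 4.3.** *Problem (3) has the unique solution $s=L/(L+d+1)$. The resulting estimator, GS-shrinkage, has strictly smaller MSE than GS.*

**Bernoulli.** Let the entries be distributed as $(B_p-p)/m$, where $B_p$ is Bernoulli with parameter $p$, and put $q=p(1-p)$. Then $s=q/m^2$. A squared entry equals $(p^2+(1-2p)B_p)/m^2$, so $v=q(1-2p)^2/m^4=q(1-4q)/m^4$. Minimizing $\alpha$ is therefore exactly the problem posed by Gao and Sener:

$$\min_{0<p<1,\ m>0}\ \Big(\frac q{m^2}-1\Big)^2+\frac{q^2}{Lm^4}\Big(d+1+\frac{1-6q}{q}\Big). \tag{4}$$

It is easier to forget this parametrization and minimize over all distributions.

**Theorem 4.4.** *Let $L,d\ge1$ and $s^*=L/(L+d-1)$. Among all centered distributions with finite fourth moment, the minimum of $\alpha$ is $1-s^*$, and it is attained only by the uniform distribution on $\{\pm\sqrt{s^*}\}$. In particular, (4) has the unique solution*

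$$p^*=\frac12,\qquad m^*=\sqrt{\frac{L+d-1}{4L}}.$$

*The resulting estimator, BeS-shrinkage, has strictly smaller MSE than BeS if $d\ge2$. If $d=1$, the two estimators coincide.*

The case $d=1$ is not excluded in the original statement, whose comparison must be read as non-strict there. Table 1 lists the four estimators.

*Table 1. The coefficients in $\mathrm{MSE}=\alpha G+\beta V$.*

| Algorithm | Entries | $\alpha$ | $\beta$ |
|---|---|---|---|
| GS | $\mathcal N(0,1)$ | $\frac{d+1}{L}$ | $\tau+\frac{d+1}{L}$ |
| BeS | $\pm1$ | $\frac{d-1}{L}$ | $\tau+\frac{d-1}{L}$ |
| GS-shrinkage | $\mathcal N\big(0,\frac{L}{L+d+1}\big)$ | $\frac{d+1}{L+d+1}$ | $\frac{L(\tau L+d+1)}{(L+d+1)^2}$ |
| BeS-shrinkage | $\pm\sqrt{\frac{L}{L+d-1}}$ | $\frac{d-1}{L+d-1}$ | $\frac{L(\tau L+d-1)}{(L+d-1)^2}$ |

## 5. Discussion

**Comparison of proofs.** The only earlier proof of the full result that we know is that of Gao and Sener. The expansion (5) in Appendix B replaces their trace lemma, their bias calculation and their use of the law of total variance. The identity (7) replaces their three constrained cases, the inequalities comparing those cases, and the final minimization. Their hypothesis $L+d>5$ served to make (4) convex in $q$, which we do not need.

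The short arguments of Belouze, Shukla and Shin, and Coyle et al. each fix $L=1$ or $s=1$, and all take $V=0$. Reaching the full result along that route means evaluating the second moment for one direction, combining directions, adding the batch noise, optimizing the variance at each kurtosis, and then optimizing the kurtosis. Here (5) does the first three steps together, because centering the products $\epsilon_{lj}\epsilon_{la}$ leaves no cross terms to collect. The identity (7) does the last two and also gives uniqueness.

**Shared batches.** The noise term in Lemma 4.2 of Gao and Sener is $\sigma^4(d+k-1)V/L=(s^2/L+w)V$. This agrees with (2) for separate batches. For the shared batch in their definition, it is too small by $(1-1/L)s^2V$. To see the discrepancy directly, take $d=1$, $f(\theta,\xi)=\xi\theta$ and $\pm1$ directions. Then (1) is the sample mean of $\xi_1,\dots,\xi_N$, so its MSE is $V$ for every $L$, whereas their formula gives $V/L$. Their theorems are unaffected, since our proofs cover both values of $\tau$.

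**Scope.** As in the original, the optimality statements concern $\alpha$, while the comparisons with GS and BeS concern the whole MSE. Neither shrinkage estimator always beats the other. With a shared batch, Table 1 shows that each has MSE $G-s(G-V)$ for its own value of $s$. BeS-shrinkage has the larger $s$, so it is the better of the two exactly when $G>V$.

## 6. Conclusion

The MSE of generalized smoothing follows from a single orthogonal expansion. Written in terms of the mean and variance of a squared entry, its leading coefficient is minimized by completing a square. This recovers both shrinkage theorems of Gao and Sener and extends the Bernoulli one to all $L$, all $d$ and all centered entry distributions with finite fourth moment.

## A. Proofs for Section 3

### A.1 Proof of Theorem 3.1

Write $\gamma=\nabla F(\theta^t)$, $g=g^t$ and $\lambda=\mu\eta=1/\sqrt T\in(0,1]$. A $\mu$-Lipschitz gradient gives $F(\theta^t+h)\le F(\theta^t)+\gamma^\top h+\frac\mu2\|h\|^2$. Taking $h=-\eta g$,

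$$\frac2\eta\big(F(\theta^t)-F(\theta^{t+1})\big)\ \ge\ 2\gamma^\top g-\lambda\|g\|^2\ =\ \lambda\|\gamma\|^2+(1-\lambda)\,2\gamma^\top g-\lambda\|g-\gamma\|^2.$$

By Cauchy–Schwarz, $\mathbb E_t[2\gamma^\top g]\ge2(1-B)\|\gamma\|^2\ge\kappa\|\gamma\|^2$. Since also $\kappa\le1$, the right side has conditional expectation at least $\kappa\|\gamma\|^2-\lambda M$. Taking expectations and summing over $t$,

$$\kappa\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\theta^t)\|^2\le\frac{4\Delta}{\eta}+\lambda MT=(4\Delta\mu+M)\sqrt T.$$

Divide by $\kappa T$. ∎

## B. Proofs for Section 4

### B.1 Proof of Lemma 4.2

Let $\gamma=\nabla F(\theta)$, $x_l=\frac1N\sum_i\nabla f(\theta,\xi_{li})$ and $\bar x=\frac1L\sum_l x_l$. These are sample means, so

$$\mathbb E\bar x=\gamma,\qquad \mathbb E\|\bar x-\gamma\|^2=\tau V,\qquad \mathbb E\|x_l\|^2=G+V.$$

Put $g=\frac1L\sum_l\epsilon_l\epsilon_l^\top x_l$. The difference $\hat g_c-g$ is an average of terms distributed as $r_c\epsilon$, so it tends to zero in mean square. It therefore suffices to find the bias and MSE of $g$.

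With $Z_{lja}=\epsilon_{lj}\epsilon_{la}-s\,\mathbf 1\{a=j\}$, coordinate $j$ of the error is

$$g_j-\gamma_j=(s\bar x_j-\gamma_j)+\frac1L\sum_{l,a}Z_{lja}\,x_{la}. \tag{5}$$

The $Z_{lja}$ are centered and independent of the data, so the bias is $(s-1)\gamma$.

For fixed $j$ they are also pairwise uncorrelated. Those with different $l$ are independent. If $a\ne b$, then one of the two indices, say $a$, differs from $j$, and $Z_{lja}Z_{ljb}$ is the centered variable $\epsilon_{la}$ times a function of the other entries.

Hence the $1+Ld$ terms in (5) are orthogonal, and their second moments add. Sum over $j$, using $\sum_j\mathbb E Z_{lja}^2=v+(d-1)s^2=Lw$ for each $l$ and $a$:

$$\mathbb E\|g-\gamma\|^2=\mathbb E\|s\bar x-\gamma\|^2+\frac wL\sum_l\mathbb E\|x_l\|^2=(1-s)^2G+\tau s^2V+w(G+V).$$

This is (2). ∎

### B.2 Proof of Theorem 4.3

For $\omega\ge0$ and $u=1/(1+\omega)$,

$$(1-s)^2+\omega s^2=1-u+\frac{(s-u)^2}{u}, \tag{6}$$

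as both sides equal $1-2s+(1+\omega)s^2$. With $\omega=(d+1)/L$, this shows that $u=L/(L+d+1)<1$ is the unique solution of (3). Passing from $s=1$ to $s=u$ thus strictly lowers $\alpha$. It also strictly lowers $\beta=(\tau+\omega)s^2$, and hence the MSE. ∎

### B.3 Proof of Theorem 4.4

For any distribution, (6) with $\omega=(d-1)/L$ gives

$$\alpha=1-s^*+\frac{(s-s^*)^2}{s^*}+\frac vL. \tag{7}$$

So $\alpha\ge1-s^*$, with equality exactly when $s=s^*$ and $v=0$, that is, when $\epsilon_{lj}^2=s^*$ almost surely. For a centered entry, this means that $\pm\sqrt{s^*}$ each have probability $1/2$. This is the distribution of $(B_p-p)/m$ exactly when $p=1/2$ and $m=1/(2\sqrt{s^*})=m^*$.

If $d\ge2$, then $s^*<1$. Passing from $(s,v)=(1,0)$ to $(s^*,0)$ strictly lowers $\alpha$ by (7), and strictly lowers $\beta=(\tau+\omega)s^2$. Hence it strictly lowers the MSE. If $d=1$, then $s^*=1$ and the two distributions are the same. ∎

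### B.4 The antithetic gradient estimator

The antithetic estimator uses the quotients $(f(\theta+c\epsilon,\xi)-f(\theta-c\epsilon,\xi))/(2c)$, whose remainder is $(r_c+r_{-c})/2$. If Assumption 4.1(ii) holds as $c\to0$ from both sides, this estimator has the same mean-square limit $g$ as in Appendix B.1. Lemma 4.2 and Theorems 4.3 and 4.4 then apply to it unchanged.
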